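# Searching for Arms When Switching Is Costly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fershtman and Pavan (2019) prove that an index policy is optimal when a decision maker can both pull the arms she has and search for new ones. Their theorem needs switching to be free. We extend it to switching costs of any size that depend on the activity but not on its state. We assume summable payoffs and, if switching to search is also costly, an upper bound on the Gittins indices of new arms. For each $L>0$ we construct a randomized index policy that trails any other policy by at most $X/L+LF/2$. Here $F$ is that policy's spending on first visits, and $X$ is its exploration loss on activities that carry a switching cost. When switching is free, both vanish and exact optimality is recovered. The bound is sharp for every $L$, even among index policies tailored to the problem. If rewards are bounded above, the policy with $L=\sqrt2$ has a shortfall from that bound of at most $1+1/\sqrt2$ times the optimal shortfall. We also treat irreversible choice with free switching, payoffs bounded above, and selection values that do not fall in expectation. There, the best such factor for index policies is exactly $e/(e-1)$.

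## 1 Introduction

An index theorem reduces a dynamic allocation problem to a ranking of the alternatives. Fershtman and Pavan (2019), henceforth FP, show that this reduction survives when the alternatives must first be found. Each arm keeps its Gittins index, search receives an index of its own, and it is optimal to follow the highest index.

Their decision maker moves between activities for free. In practice, a recruiter pays to bring a candidate back, a laboratory must be set up again for a shelved project, and a buyer incurs a cost to reopen talks with a supplier. Banks and Sundaram (1994) showed that, with such costs, no index policy is optimal in general. The question is then how much an index policy must lose. This paper gives a sharp answer in the model with search.

Our policy divides the life of each activity into blocks that are never interrupted. An arm keeps a running total of the amounts by which its expected rewards fall short of its initial Gittins index. A new block starts whenever this total crosses a randomly shifted grid, whose spacing is $L$ times the switching cost. Indices are then computed for blocks rather than for single pulls.

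Theorem 1 shows that, under the assumptions in Section 2, this policy trails any policy $\pi$ by at most

$$\frac{X(\pi)}{L}+\frac{L\,F(\pi)}{2}.$$

The term $X(\pi)$ is the exploration loss of $\pi$ on activities with a switching cost, and $F(\pi)$ is what $\pi$ pays for first visits. When switching is free, the loss is zero and the policy is that of FP. Optimizing over $L$ gives a loss of at most $\sqrt{2XF}$. These constants do not depend on the discount factor, the number of arms, or the search technology.

The theorem also has a converse: for no $L$ can index policies guarantee a smaller multiple of this bound. The reason is that the right length of a visit depends on what search has revealed, and an arm's index cannot use that information.

We then turn to irreversible choice. FP obtain an index theorem when the value of selecting an arm never falls as the arm is explored, apart from movements among negative values. Under Bayesian learning that value is a martingale and usually does fall after bad news. Theorem 2 requires monotonicity only in expectation, together with an upper bound on payoffs and free switching. It again identifies the best guarantee available to index policies.

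Section 2 sets out the model, and Section 3 states and proves the main theorem. Section 4 treats irreversible choice, Section 5 gives further extensions, and Section 6 concludes. Two proofs are in the Appendix.

**Related literature.** The frictionless theory goes back to Gittins and Jones (1974) and Whittle (1980), and, for arms that generate other arms, to Weiss (1988) and Keller and Oldale (2003). Greminger (2022), Fershtman and Pavan (2025), and Zhang (2026) develop it for search and discovery.

With switching costs, Asawa and Teneketzis (1996) partly characterize optimal policies, and Bergemann and Välimäki (2001) obtain an index theorem for an infinite supply of identical arms. Guha and Munagala (2009) give constant-factor approximations for budgeted problems with martingale rewards. The closest result is that of Li and Liu (2022). For a fixed set of undiscounted chains with unit switching cost, they show that an index policy is within a constant factor of the minimal cost. Their constant is large: the key lemma uses a budget of at least 2560 times the optimal cost. We allow search and unequal costs, and for their problem we obtain the factor $1+1/\sqrt2+\varepsilon$. Unlike theirs, our indices use a counter attached to each arm.

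Irreversible choice is studied by Glazebrook (1979) and Doval (2018). Scully and Doval (2024) obtain the factor $4/3$ for cost minimization with a single optional inspection, and Chawla et al. (2024) extend their method to other inspection models. Chawla, Christou, and Dang (2025) obtain $e/(e-1)$ for reward maximization with a fixed set of alternatives, and they note that their method does not cover minimization. Our Theorem 2 is a bound of the minimization kind, with any number of learning stages and with search.

Several of our tools are borrowed. Lemma 1 is, in substance, Whittle's argument for branching arms, together with the upper bound of Brown and Smith (2013). Replacing an arm by a random prize follows Kleinberg, Waggoner, and Weyl (2016) and Greminger (2022). Comparing arms against every constant outside option is the local approximation method of Scully and Doval. Playing in blocks to save switching costs appears in Agrawal, Hegde, and Teneketzis (1988), and the square-root tradeoff is that of Harris's (1913) lot-size formula. The threshold distribution in Section 4 comes from the ski-rental problem (Karlin et al., 1994), which Chawla et al. (2020) applied to a different search problem.

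## 2 Model

**Arms and search.** Time is discrete and the discount factor is $\delta\in(0,1)$. The decision maker starts with finitely many arms and a search technology, all of which we call *activities*. In each period she uses one activity or opts out for a payoff of zero.

Each activity has a state $\omega$ in a standard Borel space. The state records the activity's type and its own history. Using the activity yields expected payoff $u(\omega)$ and moves it to a random new state. A search has $u(\omega)\le0$ and also adds a finite random list of new arms. The law of the outcome, given the past, depends only on $\omega$. Activities that are not used do not change. In particular, as in FP, search outcomes may depend in any way on earlier search outcomes.

**Switching costs.** Each activity has a cost $k\ge0$, determined by its type. The cost is paid whenever the activity is used but was not used in the preceding period, including at its first use. Opting out is free.

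A policy may use the entire history and may randomize. Write $V(\pi)$ for the expected discounted payoff of $\pi$ net of switching costs, and $V^\circ(\pi)$ for its payoff gross of them. Let $F(\pi)$ be the expected discounted sum of the switching costs paid at *first* uses. Then $V\le V^\circ-F$.

Suppose that an activity in state $\omega$, and every arm it goes on to find, could all be used in every period in which they exist. Let $A(\omega)$ be the resulting expected discounted sum of $|u|+k$.

**Assumption 1.** $A(\omega)<\infty$ for every $\omega$.

This takes the place of FP's transversality condition. It holds if payoffs, switching costs, and the expected number of arms found per search are bounded. It also permits unbounded rewards, as in Gaussian learning.

**Benchmarks.** The Gittins index of an arm is

$$G(\omega)=\sup_{\tau\ge1}\frac{\mathbb E\sum_{s<\tau}\delta^su_s}{\mathbb E\sum_{s<\tau}\delta^s},$$

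where $u_s$ is the value of $u$ after $s$ further pulls and $\tau$ is a stopping time. An arm's *benchmark* $b$ is its Gittins index when it first becomes available. The benchmark of search is the supremum of zero and the benchmarks of the arms that it can find.

**Assumption 2.** If search has a positive switching cost, its benchmark is finite.

The *exploration loss* of a policy is

$$X(\pi)=\mathbb E^\pi\sum_t\delta^t(b_t-u_t)\,\mathbf 1\{k_t>0\},\tag{1}$$

where $b_t,u_t,k_t$ refer to the activity used at date $t$. We show in Section 3.3 that $X(\pi)\ge0$.

If $u\le B$ everywhere for some $B\ge0$, we also define the *shortfall*

$$C(\pi)=\frac{B}{1-\delta}-V(\pi).$$

**Index policies.** We use a broad definition, which makes the converse results stronger.

**Definition 1.** An *index policy* gives each activity a random seed, with the seeds independent of all outcomes. An activity's index is a function of its own state, its own seed, and whether it was used in the preceding period. Opting out has index zero. The policy chooses an option of highest index. Ties are broken by a fixed order, possibly favoring the activity in use.

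The index functions may take infinite values, may differ across arms, and may be tailored to the problem.

## 3 Index policies under switching costs

### 3.1 A cautionary example

The frictionless policy can waste almost all that it spends on switching.

**Example 1.** Search finds nothing, and there are two arms with switching cost $k$. After $s$ pulls, the first pays $1+\varepsilon4^{-s}$ and the second pays $1+\varepsilon4^{-s}/2$. Rewards decrease, so each Gittins index equals the current reward. The frictionless policy therefore alternates forever and pays $k/(1-\delta)$. Staying with the first arm costs only $k$ and gives up less than $\varepsilon$ in rewards.

The decision maker should thus stay with an activity until the losses at stake are comparable to the cost of returning to it.

### 3.2 The block index policy

Fix $L>0$. For an activity with $k=0$, every single use is a block. For an activity with $k>0$, measure time by the number of its own uses, and define *review dates* $0=s_0<s_1<\cdots$ as follows. For search, every date is a review date. For an arm, the review dates are those at which $G\le b$. If there is no further review date, the next $s_n$ is infinite.

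For $s_n<\infty$, put

$$x_n=\mathbb E\Big[\sum_{s_n\le s<s_{n+1}}\delta^{s-s_n}(b-u_s)\,\Big|\,\omega_{s_n}\Big],\qquad y_0=0,\quad y_{n+1}=y_n+x_n.\tag{2}$$

Then $x_n\ge0$. For an arm this follows from $G(\omega_{s_n})\le b$, and for search from $u\le0\le b$.

The activity draws an independent seed $z$, uniform on $(0,1)$. Its *grid* is $\{(z+j)Lk:j=0,1,\dots\}$. A block starts at date $0$, and at every review date $s_n$ for which $(y_n,y_{n+1}]$ contains a grid point. Whether a block starts at $s_n$ is known at $s_n$. A block may last forever.

When an activity is at the start of a block, its index is

$$G^L(\omega,z)=\sup\frac{\mathbb E\sum_{t<\tau}\delta^t\big(u_t-k_t\mathbf 1\{\text{a block starts at }t\}\big)}{\mathbb E\sum_{t<\tau}\delta^t}.\tag{3}$$

The supremum is over rules that play one or more whole blocks before stopping at $\tau$, using only this activity and the arms that it subsequently finds. In the interior of a block the index is $+\infty$.

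**Definition 2.** The *block index policy* $\chi^L$ is the index policy with indices $G^L$.

**Theorem 1.** *Let $L>0$.*

*(i) Under Assumptions 1 and 2, for every policy $\pi$,*

$$V(\chi^L)\;\ge\;V^\circ(\pi)-F(\pi)-\frac{X(\pi)}L-\frac{LF(\pi)}2\;\ge\;V(\pi)-\frac{X(\pi)}L-\frac{LF(\pi)}2.\tag{4}$$

*(ii) For every $\varepsilon\in(0,1)$ there are a discount factor, a problem, and a policy $\pi$ with $F(\pi)>0$ such that every index policy $\chi$ satisfies*

$$V(\chi)<V(\pi)-(1-\varepsilon)\Big(\frac{X(\pi)}L+\frac{LF(\pi)}2\Big).$$

*This problem has finitely many arms and bounded payoffs. The switching cost is one for every arm and zero for search.*

If all switching costs are zero, then $X=F=0$ and (3) gives FP's indices. Part (i) is then the conclusion of their Theorem 1. Note also that the first inequality in (4) lets the competing policy return to old activities for free.

**Corollary 1.** *Under Assumptions 1 and 2, for every policy $\pi$:*

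*(a) $\sup_LV(\chi^L)\ge V(\pi)-\sqrt{2X(\pi)F(\pi)}$. The constant $2$ cannot be lowered, even if the supremum is taken over all index policies.*

*(b) If $u\le B$ with $B\ge0$, then $C(\chi^{\sqrt2})\le(1+1/\sqrt2)\,C(\pi)$.*

**Proof.** Part (a) follows from the two parts of the theorem, since $\inf_L(X/L+LF/2)=\sqrt{2XF}$. For (b), every benchmark is at most $B$, so $X+F\le C$. With $L=\sqrt2$, the loss in (4) is $(X+F)/\sqrt2$. ∎

### 3.3 Proof of Theorem 1(i)

Step 1 expresses the value of a problem through stopping problems, one for each activity. Step 2 bounds the cost of blocks in a stopping problem. Step 3 applies this bound first to the arms and then to search.

**Step 1.** A *step system* is a version of the model without switching costs in which the unit of decision is a step. A step groups consecutive uses of one activity up to a stopping time. It has an expected discounted reward $\rho$ and a duration $D\in\{1,2,\dots,\infty\}$. For use in Section 4, an arm may also offer a step that pays a lump sum and lasts forever. Seeds are included in states. We require Assumption 1 for the system's own payoffs, lump sums included. Terms multiplied by $\delta^\infty$ are zero.

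Let the decision maker retire between steps for a lump sum $m\in\mathbb R$. Opting out forever is retirement with $m=0$. For a single activity in state $\omega$, define

$$\varphi_\omega(m)=\sup\mathbb E\Big[\sum_{j<\tau}\delta^{t_j}\rho_j+\delta^{t_\tau}Y_\tau\Big].\tag{5}$$

Here $t_j$ is the starting date of step $j$. The supremum is over bounded stopping times $\tau$ and, where there is a choice, over the steps taken.

For an arm, $Y\equiv m$. Part (a) of the next lemma associates a random *prize* $W_\omega$ with the arm. For search, each arm found is replaced by an independent draw of its prize, observed on discovery. Then $Y_j$ is the maximum of $m$ and the prizes found in the first $j$ steps.

**Lemma 1.** *In a step system:*

*(a) The number $g(\omega)=\min\{m:\varphi_\omega(m)=m\}$ is finite, and $\varphi_\omega(m)=\mathbb E\max\{m,W_\omega\}$ for a random variable $W_\omega\in[-\infty,g(\omega)]$. Unbounded stopping times do not raise the supremum in (5).*

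*(b) From a finite collection $S$ of activities, no policy earns more than*

$$U(S,m)=\mathbb E\max\{m,\max_{\omega\in S}W_\omega\},$$

*where the prizes are independent. For $m=0$ this also covers policies that opt out temporarily.*

*(c) Suppose that each state offers only one step. Then $U(S,m)$ is attained by always choosing the largest of $m$ and the numbers $g(\omega)$, where choosing $m$ means retiring.*

**Proof of Lemma 1.** See the Appendix.

We record three consequences. First, if $M$ is the maximum of $m$ and the prizes of the other activities, then

$$U(S,m)=\mathbb E\,\varphi_\omega(M).\tag{6}$$

Thus an expected maximum of independent prizes is monotone in each of their functions $\varphi$.

Second, by (b) and (c), $(1-\delta)g(\omega)$ is the supremum of discounted reward per unit of discounted time obtainable from $\omega$ and the arms that it finds.

Third, $X(\pi)\ge0$. To see this, use payoffs $(u-b)\mathbf 1\{k>0\}$ and one-period steps. Every arm initially has $g\le0$, and search has nonpositive payoffs. Hence $U(S_0,0)=0$ for the initial collection $S_0$, and (b) gives $-X(\pi)\le0$.

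**Step 2.** Put $\alpha=1+1/L$ and $\beta=1+L/2$. We compare two step systems.

- In the *block system*, steps are blocks and $k$ is charged at the start of each block. Denote its functions by $\varphi^L_{\omega,z}$ and $U^L$.
- In the *comparison system*, steps last one period. An activity with $k>0$ pays $\hat u=b-\alpha(b-u)$, less $\beta k$ at its first use. Other activities pay $u$. Denote its functions by $\hat\varphi_\omega$ and $\hat U$.

Both satisfy Assumption 1. For the second, use Assumption 2 and the fact that $|b|\le A(\omega_0)$ for an arm with initial state $\omega_0$.

The policy $\chi^L$ is the policy of Lemma 1(c) for the block system, and it switches only at the start of a block. The middle expression in (4) is the payoff of $\pi$ in the comparison system. It therefore suffices to show that

$$\mathbb E\,U^L(S_0,0)\ge\hat U(S_0,0),\tag{7}$$

where the expectation is over the seeds of the initial activities.

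The next lemma is the key estimate. Time is measured in uses of the activity, and $\bar b=b/(1-\delta)$.

**Lemma 2.** *Consider an activity with $k>0$ in its initial state. Let $Y_s$ be the maximum of $m$ and any prizes found in its first $s$ uses, and suppose that $Y_s\le\bar b$. Let $\tau\ge1$ be a stopping time that does not use the activity's seed and is either a review date or infinite. Let $\tau'$ be the first block start at or after $\tau$, or infinity if there is none. Then*

$$\mathbb E\Big[\sum_{s<\tau'}\delta^s\big(u_s-k\mathbf 1\{\text{a block starts at }s\}\big)+\delta^{\tau'}Y_{\tau'}\Big]\ge\mathbb E\Big[\sum_{s<\tau}\delta^s\hat u_s+\delta^\tau Y_\tau\Big].$$

**Proof of Lemma 2.** Subtract both sides from $\bar b$, using $\bar b=\sum_{s<t}\delta^sb+\delta^t\bar b$. Condition at each review date and apply (2). The claim becomes

$$\mathbb E\Big[\sum_{s_n<\tau'}\delta^{s_n}(x_n+kI_n)+\delta^{\tau'}(\bar b-Y_{\tau'})\Big]\le\beta k+\mathbb E\Big[\alpha\sum_{s_n<\tau}\delta^{s_n}x_n+\delta^\tau(\bar b-Y_\tau)\Big],\tag{8}$$

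where $I_n$ indicates that a block starts at $s_n$.

The terminal term on the left is at most the one on the right, because $\tau'\ge\tau$ and $Y_\tau\le Y_{\tau'}\le\bar b$. For the other terms, fix the trajectory and the prizes, and average over $z$.

No block starts in $[\tau,\tau')$. For $n\ge1$, the interval $(y_n,y_{n+1}]$ contains a grid point with probability at most $x_n/(Lk)$. The expected block charges are therefore at most

$$k+\frac1L\sum_{s_n<\tau}\delta^{s_n}x_n.$$

If $\tau=s_N<\infty$, none of the intervals $(y_n,y_{n+1}]$ with $\tau\le s_n<\tau'$ contains a grid point. The sum of their lengths $x_n$ is at most the distance from $y_N$ to the next grid point. That distance is uniform on $(0,Lk)$, so these terms contribute at most $Lk/2$. If $\tau=\infty$, there are no such terms.

Adding the terms $\delta^{s_n}x_n$ with $s_n<\tau$ gives (8). □

**Step 3.** We show that every activity, in its initial state $\omega$, satisfies

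$$\mathbb E_z\,\varphi^L_{\omega,z}(m)\ge\hat\varphi_\omega(m)\qquad\text{for all }m.\tag{9}$$

The seeds are independent, so (7) then follows from (6) by replacing one prize at a time.

*Arms.* If $k=0$, the two sides of (9) coincide. Let $k>0$. Stopping at once gives $m$ in both systems. Stopping at $\tau\ge1$ in the comparison system gives

$$\bar b-\beta k-\mathbb E\Big[\alpha\sum_{s<\tau}\delta^s(b-u_s)+\delta^\tau(\bar b-m)\Big].\tag{10}$$

The sum has nonnegative expectation, because $b$ is the initial Gittins index. Hence (10) is at most $m$ when $m\ge\bar b$, and (9) holds in that case.

If $m<\bar b$, put $m'=\bar b-(\bar b-m)/\alpha<\bar b$. Maximizing (10) is equivalent to solving the retirement problem of the original frictionless arm with lump sum $m'$. By Lemma 1(c), it is optimal to stop when $G$ first falls to $(1-\delta)m'$ or below. Since $(1-\delta)m'<b$, that time is a positive review date or is infinite. Lemma 2, with $Y\equiv m$, gives (9).

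Note also that an arm's prize in the block system is at most its $\bar b$. Indeed, when $m\ge\bar b$, no stopping time earns more than $m$, even without block charges.

*Search.* Let $\psi_\omega$ be the value in (5) when search has its comparison payoffs but the arms found have their block-system prizes, averaged over their seeds.

First, $\psi\ge\hat\varphi$. For either problem, the finite-horizon values satisfy $f^0_\omega(m)=m$ and

$$f^{n+1}_\omega(m)=\max\big\{m,\ \hat u(\omega)+\delta\,\mathbb Ef^n_{\omega'}(\max\{m,W_1,\dots,W_r\})\big\},$$

where $W_1,\dots,W_r$ are the new prizes. As in Lemma 1(a), each $f^n_{\omega'}$ has the form $\mathbb E\max\{\cdot,W\}$. Given the search outcome, the last expectation is thus an expected maximum of independent prizes. By (6) and (9) for arms, it does not fall when comparison prizes are replaced by block-system prizes. Induction on $n$, followed by a limit, gives $\psi\ge\hat\varphi$.

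Second, $\mathbb E_z\varphi^L_{\omega,z}\ge\psi_\omega$. If search has $k=0$, the two are equal. Otherwise all prizes are at most the $\bar b$ of search. For $m\ge\bar b$ we have $Y\equiv m$, and (10) shows that $\psi_\omega(m)=m$. For $m<\bar b$, Lemma 2 applies to every $\tau\ge1$, because every date is a review date.

This proves (9), and with it part (i). ∎

### 3.4 Proof of Theorem 1(ii)

We begin with a scheduling problem. A job has stages $0,\dots,J$. Stage $0$ is free, each later stage costs $h$, and each visit to the job costs one. Stages $0,\dots,T$ must be completed. Visits may end only at stages in a set $\Theta\ni J$, which is chosen without knowledge of $T$. The total cost is $1+hT+\Delta(\Theta,T)$, where

$$\Delta(\Theta,T)=|\Theta\cap[0,T)|+h\big(\min(\Theta\cap[T,J])-T\big).$$

**Lemma 3.** *Let $n\ge2$ be an integer and let $h=L/n$. There are an integer $J$ and a distribution of $T$ on $\{0,\dots,J\}$ such that, for every $\Theta$,*

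$$\mathbb E\,\Delta(\Theta,T)\ge\Gamma-\frac Ln,\qquad\text{where }\ \Gamma=\frac{\mathbb ET}n+\frac L2.$$

**Proof of Lemma 3.** See the Appendix.

**The problem.** Fix $n>2/\varepsilon$, and take $h$, $J$, and the law of $T$ from Lemma 3. We will choose a large integer $N$, then a large $\lambda$, and finally $\delta$ close to one. Let $B=\sqrt{1-\delta}$. Call an arm *perfect* if every pull pays $B$.

There are $N$ initial arms, each with trials $0,\dots,J$ taken in order. Trial $0$ pays zero and each later trial pays $-h$. Trial $j$ succeeds with probability $f_j=\lambda^{-2j-1}$, independently of everything else, and a success makes the arm perfect. An arm that fails all its trials pays zero thereafter.

The first search is free, finds nothing, and reveals $T$. The second costs $w_T=\lambda^{2T+2}$ and finds a perfect arm. Later searches are free and find nothing. Every arm has $k=1$, and search has $k=0$.

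Draw the outcomes of all $N(J+1)$ trials in advance. Let $Q$ be the probability that they all fail. Then $Q\to1$ as $\lambda\to\infty$.

**Removing discounting.** Let $H=\lceil(1-\delta)^{-3/4}\rceil$, so that $\delta^H\to1$ and $BH\to\infty$ as $\delta\to1$. Let $t^*$ be the first date at which a perfect arm is available. Each earlier period adds $B$, plus the costs paid in it, to the shortfall. If $\Lambda$ is at most the undiscounted sum of the costs paid before $t^*$, then

$$\text{realized shortfall}\ \ge\ \delta^H\min\{BH,\Lambda\}.\tag{11}$$

This follows by considering the cases $t^*\ge H$ and $t^*<H$. Consequently, when $\Lambda$ has a bound independent of $\delta$ and of the policy, the expected shortfall is at least $\mathbb E\Lambda-o(1)$, uniformly over policies.

**The competing policy.** Let $\pi$ search once and then take each arm in turn through trials $0,\dots,T$. It stays with the first perfect arm. If there is none, it searches again and moves to the arm found.

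Given $T$, it makes the second search with probability at most $Q+N\sum_{j>T}f_j$. Since $w_Tf_j\le1/\lambda$ for $j>T$, we have, as $\delta\to1$,

$$C(\pi)\le Q\,\mathbb Ew_T+N(1+h\,\mathbb ET)+1+NJ/\lambda+o(1).\tag{12}$$

Also $0<F(\pi)\le N+1$. All benchmarks are at most $B$, so $X(\pi)\le Nh\,\mathbb ET+o(1)$. Therefore

$$X(\pi)/L+LF(\pi)/2\le N\Gamma+L/2+o(1).\tag{13}$$

**Index policies.** Fix an index policy $\chi$ and its seeds. Run it with every trial failing, and remove search from consideration once it has been used. The resulting sequence $\Sigma$ of actions does not depend on $T$, because only the index of search can depend on $T$. When all trials fail, the actions of $\chi$ before the second search form an initial segment $P_T$ of $\Sigma$.

Let $\Theta_i$ contain every $j\le J$, except those for which $\Sigma$ makes trials $j$ and $j+1$ of arm $i$ in consecutive periods. Given $T$, there are three cases.

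1. *$P_T$ is infinite.* The expected shortfall is at least $QB/(1-\delta)$, which tends to infinity.

2. *$P_T$ is finite and omits some trial $j\le T$ of some arm.* The policy pays $w_T$ whenever the trials in $P_T$ fail. This has probability at least $Q/(1-f_j)\ge Q(1+f_T)$. The expected payment is at least $Q(w_T+\lambda)$.

3. *$P_T$ is finite and contains trials $0,\dots,T$ of every arm.* Only the last visit in $P_T$ can be shorter than it is in $\Sigma$. So, with probability at least $Q$, the policy pays at least

$$w_T+\sum_{i=1}^N\big(1+hT+\Delta(\Theta_i,T)\big)-hJ.$$

For $\lambda\ge N(1+J+hJ)$ and $\delta$ near one, the third case gives the smallest bound. Average over $T$ and apply Lemma 3 and (11). Uniformly over index policies and seeds,

$$C(\chi)\ge Q\Big[\mathbb Ew_T+N\big(1+h\,\mathbb ET+\Gamma-L/n\big)-hJ\Big]-o(1).$$

Subtract (12), and use $L/n\le2\Gamma/n$. For $\lambda$ large and then $\delta$ close to one,

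$$V(\pi)-V(\chi)\ge(1-2/n)N\Gamma-hJ-2.$$

Since $2/n<\varepsilon$ and $\Gamma>0$, this exceeds $1-\varepsilon$ times the right side of (13) when $N$ is large. ∎

## 4 Search, learning, and irreversible choice

**Environment.** In this section switching is free. As in Section 4 of FP, an arm may be *selected* once it has been pulled a type-dependent number of times, possibly zero. If that number is infinite, the arm is not selectable. Selection in state $\omega$ pays $R(\omega)/(1-\delta)$ and ends the problem. We take $R\ge0$, reading selection at a negative value as opting out forever.

**Condition 1.** Each selectable arm has a number $b$, determined by its type, such that $u\le b$ and $R\le b$ in all its states. Wherever selection is allowed, $\mathbb E[R(\omega')\mid\omega]\ge R(\omega)$, where $\omega'$ is the state after one more pull.

FP's "better-later-than-sooner" condition imposes the last inequality along every path. Condition 1 imposes it only on average, which is automatic when $R$ is the positive part of a posterior mean. We maintain Assumption 1, with $|u|+b$ in place of $|u|$ for selectable arms.

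Put $x=b-u$ and $K=(b-R)/(1-\delta)$. Let $X(\pi)$ now be the expected discounted sum of $x$ over pulls of selectable arms. Let $Z(\pi)$ be the expected discounted value of $K$ at selection. In an index policy, each arm now also names one action, pull or select, as a function of its own state and seed.

**The policy.** Fix $\alpha>1$, and put

$$y^*=\ln\frac{\alpha}{\alpha-1},\qquad\kappa=\alpha y^*,\qquad p(y)=\big(\alpha-(\alpha-1)e^y\big)^+.$$

Each selectable arm draws an independent seed $z$ with $\Pr(z>y)=p(y)$ for $y\ge0$. It keeps a counter with $y_0=0$ and $y_{n+1}=y_n+x_n/K_n$, where $n$ counts its pulls. The increment is zero while selection is not allowed. It is infinite if selection is allowed and $K_n=0$.

After $n$ pulls, the arm names "pull" if $y_{n+1}<z$ and "select" otherwise. This leaves one step at each state. Let $\chi_\alpha$ be the index policy of Lemma 1(c) for the resulting system.

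**Theorem 2.** *Let switching be free, and suppose that Assumption 1 and Condition 1 hold.*

*(i) For every policy $\pi$,*

$$V(\chi_\alpha)\ge V(\pi)-(\alpha-1)X(\pi)-(\kappa-1)Z(\pi).$$

*(ii) For no $\alpha>1$ can index policies guarantee a smaller multiple of this loss in all such problems, even when $R$ is a martingale.*

*(iii) Suppose that $u,R\le B$ with $B\ge0$, and take $b=B$ and $\alpha=e/(e-1)$. Then $C(\chi_\alpha)\le\frac e{e-1}C(\pi)$ for every $\pi$. Index policies cannot guarantee a smaller factor.*

**Proof.** *Part (i).* In the comparison system, let a pull of a selectable arm pay $b-\alpha x$ and let selection pay $\bar b-\kappa K$. By Lemma 1 and the treatment of search in Step 3, it suffices to prove the analogue of (9) for one selectable arm. If $m\ge\bar b$, its comparison value is $m$. So let $m<\bar b$.

Fix the arm's trajectory and follow the named actions. Averaged over $z$, the loss relative to the benchmark at step $n$ is

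$$d_n=p(y_{n+1})x_n+\big(p(y_n)-p(y_{n+1})\big)K_n.$$

Before selection is allowed, $d_n=x_n$. Afterwards, write $\tilde y_n=\min\{y_n,y^*\}$. The function $p$ is nonincreasing, satisfies $p-p'=\alpha$ on $(0,y^*)$, and vanishes beyond $y^*$. Therefore

$$d_n\le K_n\int_{y_n}^{y_{n+1}}(p-p')\,dy=\alpha K_n(\tilde y_{n+1}-\tilde y_n)\le\alpha x_n.\tag{14}$$

This also holds when $K_n=0$, since then $d_n=0$.

Let $\Phi_n=\alpha\delta^nK_n(y^*-\tilde y_n)\ge0$. The number $y_{n+1}$ is known at step $n$, and $\mathbb E[K_{n+1}\mid\omega_n]\le K_n$ once selection is allowed. Hence (14) gives

$$\delta^nd_n\le\Phi_n-\mathbb E[\Phi_{n+1}\mid\omega_n].$$

Summing from any stopping time $\tau$ at which selection is allowed, we obtain

$$\mathbb E\Big[\sum_{n\ge\tau}\delta^nd_n\,\Big|\,\omega_\tau\Big]\le\Phi_\tau\le\kappa\delta^\tau K_\tau.\tag{15}$$

Now take any rule for the comparison arm. It pulls until a stopping time $\tau$ and then retires or selects. Imitate it by following the named actions, retiring only if that rule retires before our arm has been selected. By (14) and (15), the imitation falls short of $\bar b$ by at most

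$$\mathbb E\Big[\alpha\sum_{n<\tau}\delta^nx_n+\kappa\delta^\tau K_\tau\mathbf 1\{\text{select}\}+\delta^\tau(\bar b-m)\mathbf 1\{\text{retire}\}\Big].$$

This is exactly the amount by which the comparison rule falls short of $\bar b$. Part (i) follows.

*Part (ii).* Fix integers $n\ge2$ and $J\ge1$, and take $\lambda$ with $\sqrt\lambda\ge1+J/n$. Put $b=B=\sqrt{1-\delta}$, with $\delta$ close to one.

There is one initial arm, selectable from the start. In stage $j\in\{0,\dots,J\}$ it has $K=\lambda^j$. A pull in stage $j<J$ costs $\lambda^j/n$. With probability $1/\lambda$ it brings bad news and leads to stage $j+1$. Otherwise it reveals that $K=0$. All other pulls pay zero and change nothing. Thus $R$ is a martingale, and it is nonnegative for $\delta$ near one.

The first search is free and reveals $T\in\{1,\dots,J+1\}$, where $\Pr(T>j)=(1-1/n)^j$ for $0\le j\le J$. The second costs $\lambda^{T-1/2}$ and finds an immediately selectable arm with $K=0$. Later searches find nothing. Inequality (11) holds with $t^*$ the date of selection, counting $K$ as a cost. We may therefore ignore discounting as $\delta\to1$.

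Fix an index policy and its seeds. Let $\sigma$ be the first stage at which the arm names "select," with $\sigma=J$ if there is no earlier one. It does not depend on $T$. Given $T$, follow the policy along the path of bad news. Stage $j$ of this path has probability $\lambda^{-j}$. So each pull before stage $J$ contributes $1/n$ to the expected cost, and selection contributes $1$. A second search in a stage $j<T$ contributes at least $\sqrt\lambda$. If the policy neither selects nor makes the second search on this path, its shortfall tends to infinity.

The expected cost given $T$ is thus at least $\min\{\sigma,T\}/n+\mathbf 1\{T>\sigma\}$. Averaging over $T$ gives

$$\frac1n\sum_{j<\sigma}(1-1/n)^j+(1-1/n)^\sigma=1.$$

Hence $C(\chi)\ge1-o(1)$, uniformly over index policies.

Let $\pi$ search once. If $T=J+1$, it selects the initial arm immediately. Otherwise it pulls until $K=0$ or stage $T$ is reached, searches again in the latter case, and selects the arm with $K=0$. Its expected search cost is at most $\lambda^{-1/2}$.

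Write $q=(1-1/n)^J$. As $\delta\to1$ and then $\lambda\to\infty$,

$$Z(\pi)\to q,\qquad X(\pi)\to1-q-qJ/n,\qquad C(\pi)-X(\pi)-Z(\pi)\to0.$$

Finally let $n\to\infty$ with $J/n\to y^*$, so that $q\to(\alpha-1)/\alpha$. The limiting values satisfy $\alpha X+\kappa Z=1$. In the limit, every index policy therefore trails $\pi$ by at least

$$1-X-Z=(\alpha-1)X+(\kappa-1)Z>0.$$

*Part (iii).* For $\alpha=e/(e-1)$ we have $y^*=1$ and $\kappa=\alpha$. The upper bound follows from (i) and $X+Z\le C$. In the problems just constructed, $C(\pi)\to1/\alpha$, while $C(\chi)\ge1-o(1)$. ∎

## 5 Other extensions

**Several search technologies.** Theorem 1(i) holds with finitely many independent search activities, each with its own switching cost. Inequality (9) was proved for each activity separately, so no change is needed.

**Costs of leaving an arm.** As Banks and Sundaram (1994) observe, paying $k'$ on leaving an arm is equivalent to paying $k'$ on entry and receiving $(1-\delta)k'$ with every pull. This leaves $b-u$ unchanged. Theorem 1(i) therefore applies with $k+k'$ as the arm's switching cost.

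**No randomization.** Set every seed equal to one. For each $N$, the number of block starts among $s_1,\dots,s_{N-1}$ is then at most $y_N/(Lk)$. Since the weights $\delta^{s_n}$ decrease, summation by parts gives the same bound on block charges as in Lemma 2. The distance to the next grid point is at most $Lk$. So the loss in (4) becomes $X/L+LF$, and $L=1$ gives the factor $2$ in Corollary 1(b).

**No discounting.** In the game of Li and Liu (2022) there are finitely many finite chains with positive movement costs, and each has a target reachable from every state. Each switch, including the first entry, costs one. The game ends when some chain reaches its target.

Treat movement costs as negative rewards, treat each target as a perfect arm paying $B=\sqrt{1-\delta}$, and let search find nothing. Under any policy, the number of pulls before a target is reached is at most the sum of the chains' hitting times, which has a geometric tail. No review date occurs once a chain has moved to its target. So for $\delta$ near one, running any chain forever has positive value, and $\chi^L$ pulls a chain in every period until a target is reached.

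For policies with this property, the shortfall accumulated before the target converges to the undiscounted cost, uniformly over policies. Corollary 1(b) then gives, for each $\varepsilon>0$, an index policy whose cost is at most $1+1/\sqrt2+\varepsilon$ times the minimum. Without randomization the factor is $2+\varepsilon$.

## 6 Concluding remarks

The index theorem for search is the zero-cost case of a guarantee that holds for state-independent switching costs of any size. Under Assumptions 1 and 2, index policies lose at most $\sqrt{2XF}$, and in the worst case they cannot lose less. The same reduction gives the exact worst-case factor for irreversible choice under Condition 1.

Some questions remain. Theorem 1(ii) shows that the tradeoff between $X$ and $F$ is sharp. It does not show that the factor $1+1/\sqrt2$ is the best possible, because the shortfall $C$ also includes search costs. We have not treated switching costs and irreversible choice together, or switching costs that depend in a general way on the pair of activities involved.

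## Appendix

**Proof of Lemma 1.** Let $A$ be the function in Assumption 1, computed from the payoffs of the step system. Let $S'$ consist of the new state $\omega'$ and any new arms produced by a step from $\omega$. Splitting the sum that defines $A$ at the end of the step gives

$$A(\omega)\ge|\rho|+\mathbb E\Big[\delta^D\sum_{\omega''\in S'}A(\omega'')\Big].\tag{16}$$

*Part (a).* We treat arms first and then search. Let $W'$ be the largest prize found in a step, with $W'=-\infty$ if there is none. The values of (5) with at most $n$ steps satisfy $\varphi^0_\omega(m)=m$ and

$$\varphi^{n+1}_\omega(m)=\max\Big\{m,\ \max_{\text{steps}}\Big(\rho+\mathbb E\big[\delta^D\varphi^n_{\omega'}(\max\{m,W'\})\big]\Big)\Big\}.$$

By induction these functions are measurable and nondecreasing in $n$. In $m$ they are convex, nondecreasing, and 1-Lipschitz. They also satisfy $\varphi^n_\omega(m)\le m^++A(\omega)$. This follows from (16) and, for search, from the bound $\mathbb EW_{\omega''}^+=\varphi_{\omega''}(0)\le A(\omega'')$ for each new arm.

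Monotone convergence gives $\varphi_\omega(m)=\max\{m,q_\omega(m)\}$, where

$$q_\omega(m)=\max_{\text{steps}}\Big(\rho+\mathbb E\big[\delta^D\varphi_{\omega'}(\max\{m,W'\})\big]\Big).$$

Since $D\ge1$, the function $q_\omega$ is $\delta$-Lipschitz. So $q_\omega(m)-m$ is strictly decreasing and has a unique zero, which is $g(\omega)$. Thus $\varphi_\omega(m)=q_\omega(m)$ for $m\le g(\omega)$, and $\varphi_\omega(m)=m$ for $m\ge g(\omega)$.

The right derivative of $\varphi_\omega$ is therefore the distribution function of some $W_\omega\in[-\infty,g(\omega)]$. Integrating it gives $\varphi_\omega(m)=\mathbb E\max\{m,W_\omega\}$. The same reasoning applies to $\varphi^n_\omega$ for $n\ge1$, and $\varphi^0_\omega$ corresponds to $W=-\infty$.

For an unbounded stopping time, truncate it at $n$ and let $n\to\infty$. The rewards converge by dominated convergence. Fatou's lemma applies to the terminal term, which is at least $-|m|$. Hence the payoff is at most $\varphi_\omega(m)$.

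*Parts (b) and (c).* Fix $\omega\in S$, and let $M$ be the maximum of $m$ and the other prizes. For any step from $\omega$, independence gives

$$U(S,m)=\mathbb E\varphi_\omega(M)\ge\mathbb Eq_\omega(M)\ge\rho+\mathbb E\big[\delta^DU\big((S\setminus\{\omega\})\cup S',m\big)\big].\tag{17}$$

Also $U(S,m)\ge m$, and $U(S,0)\ge\delta U(S,0)$, which covers opting out for one period.

Suppose that each state offers one step. If $g(\omega)$ is at least $m$ and at least every other index, then $M\le g(\omega)$, so (17) is an equality. If $m$ is at least every index, then $U(S,m)=m$.

Iterate these relations over the first $n$ decisions of a policy, or until it retires. The remainder is $\mathbb E[\delta^{t_n}U(S_n,m)]$ on the event that it has not retired. It remains to show that this tends to zero. We have $t_n\ge n$ and $|U(S_n,m)|\le|m|+\sum_{\omega\in S_n}A(\omega)$.

Draw all trajectories in advance. For each possible use $\nu$ of an activity, let $d(\nu)$ be the earliest date at which it can occur, and let $a_\nu\ge0$ be its undiscounted contribution to $A$. By Assumption 1, $\mathbb E\sum_\nu\delta^{d(\nu)}a_\nu<\infty$. A use not yet made at date $t_n$ cannot occur before $\max\{n,d(\nu)\}$. Therefore

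$$\mathbb E\Big[\delta^{t_n}\sum_{\omega\in S_n}A(\omega)\Big]\le\mathbb E\sum_\nu\delta^{\max\{n,d(\nu)\}}a_\nu\longrightarrow0$$

by dominated convergence. This proves (b), and the equality cases prove (c). □

**Proof of Lemma 3.** Let $J=\lceil Ln^2\rceil+n$. By the minimax theorem for finite games, it suffices to show that for every random $\Theta$ there is a fixed $T$ with

$$\mathbb E\,\Delta(\Theta,T)-T/n\ge L/2-L/n.\tag{18}$$

Put $\eta(T)=\mathbb E|\Theta\cap[0,T)|-T/n$. If $\eta(T)\ge L/2$ for some $T\le J$, then (18) holds. So suppose that $\eta<L/2$ throughout.

Start at $T=0$, where $\eta=0$. Whenever some $i\in\{1,\dots,n\}$ has $\eta(T+i)>\eta(T)+1/(2n)$, move to $T+i$. There are fewer than $Ln$ such moves, so $T+n\le J$ at every point. We end at a $T$ with $\eta(T)\ge0$ and

$$\Pr\big(\Theta\cap[T,T+i)\ne\emptyset\big)\le\mathbb E|\Theta\cap[T,T+i)|\le\frac in+\frac1{2n},\qquad i=1,\dots,n.$$

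Consequently,

$$\mathbb E\big[\min(\Theta\cap[T,J])-T\big]\ge\sum_{i=1}^n\Big(1-\frac in-\frac1{2n}\Big)=\frac n2-1.$$

Multiplying by $h=L/n$ and adding $\eta(T)\ge0$ gives (18). □
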